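\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,linkcolor=black,citecolor=black]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\vs}{\varsigma}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\cS}{\mathcal S}
\newcommand{\cJ}{\mathcal J}
\newcommand{\smin}{s_{\min}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\adj}{adj}

\begin{document}
\title{Sparse approximation of posterior transports, uniformly in the noise level: Gaussian priors in infinite dimensions}
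\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider Bayesian inverse problems with a Gaussian prior on $\R^\N$, finitely many functionally independent observations, and a holomorphic forward map whose parameter sensitivities are $\ell^p$-summable for some $p<1$. We show that ReLU networks of size $N$ transport the prior to the posterior with Wasserstein error $CN^{-s}$, for every $s<\frac1p-\frac12$. For almost every ground truth, the constant $C$ is independent of the noise level $\sigma\in[0,1]$. One network serves all data and all noise levels, and no identifiability, convexity or regular value condition is required. The main tool is a Sard theorem in infinite dimensions: although the critical values may fill an open set, on almost every level set the inverse Malliavin determinant has moments of all orders. The results apply to diffusion equations with lognormal coefficients.
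\end{abstract}

\section{Introduction}
This paper concerns transport maps onto measures that are both infinite dimensional and strongly concentrated. Such measures arise when an element $\psi$ of a Banach space $Y$ is inferred from a few accurate measurements. Typical situations are:
\begin{itemize}
\item {\bf Lognormal subsurface flow}: The log-permeability $\psi$ of an aquifer is modelled as a Gaussian random field, and the pressure is recorded with high precision in $m$ wells.
\item {\bf Conditional simulation}: One wants realizations of a Gaussian field $\psi$ that reproduce prescribed values of $m$ nonlinear functionals exactly.
\end{itemize}
We parameterize the unknown as $\psi=\Phi(y):=\sum_{j\in\N}y_j\psi_j$, where $y$ is distributed according to the standard Gaussian product measure $\mu$ on $\R^\N$. The data are $\vs=G(y)+\sigma\eta\in\R^m$, with a forward map $G$, a noise level $\sigma\ge0$ and an independent standard Gaussian vector $\eta$. Let $\varphi_\sigma$ be the density of $\mathcal N(0,\sigma^2I_m)$. For $\sigma>0$ the posterior is
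\begin{equation}\label{eq:post}
\pi^\vs_\sigma(\mathrm dy)=\frac{\varphi_\sigma(G(y)-\vs)}{Z(\vs,\sigma)}\,\mu(\mathrm dy),\qquad Z(\vs,\sigma):=\int\varphi_\sigma(G-\vs)\dd\mu .
\end{equation}
For $\sigma=0$ it is the conditional law $\pi_0^\vs$ of $y$ given $G(y)=\vs$.

Transport methods look for a map $\tilde T$ with $\tilde T_\sharp\mu\approx\pi_\sigma^\vs$, which turns reference samples into approximate posterior samples \cite{MMPS,BHKMS}. In recent function space methods the map is a neural network that also takes the data as an input \cite{BKS,BEPS}. The basic theoretical question is how many parameters such a map needs. Zech and Marzouk \cite{ZM} gave a dimension-independent answer on $[-1,1]^\N$. If the densities are holomorphic functions of $\Phi(y)$ and $(\|\psi_j\|_Y)_j\in\ell^p$ with $p<1$, then rational approximations of the Knothe--Rosenblatt (KR) map with $N$ parameters have error $CN^{-1/p+1}$. Westermann and Zech \cite{WZ} obtained dimension-independent rates on cubes from polynomial surrogates of the density. For Gaussian priors, sparse approximation of forward maps and posterior densities is well developed \cite{BCDM,DNSZ}. Unbounded domains and neural network generators are both named as open directions in \cite{ZM}.

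These results treat one fixed density. Their constants depend on its holomorphic extension, and for \eqref{eq:post} they blow up as $\sigma\to0$. The obstruction is real: for $G(y)=y_1^2$ and $\vs>0$, the KR map converges to a discontinuous function. Noise-robust approximation theory has largely relied on rescaling around a unique nondegenerate mode \cite{SS,SSW}. With infinitely many unknowns and $m$ observations, however, the posterior concentrates on the whole level set $\{G=\vs\}$. Markov chains adapted to such sets exist \cite{AGT}. But the level set may be disconnected, and in infinite dimensions it may be singular for an open set of data \cite{Kupka,LRT}.

We show that none of this affects the rate of approximation. For almost every ground truth, the posterior can be generated at the rate at which the forward map is approximated, with a constant that depends neither on a truncation dimension nor on the noise level. We are not aware of an earlier transport approximation rate that is uniform in both respects for a general class of nonlinear forward maps.

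\subsection{Contributions and outline}
Sec.~\ref{sec:main} states the main result, Thm.~\ref{thm:main}. Sec.~\ref{sec:sard} contains the key ingredient, Thm.~\ref{thm:sard}: on almost every level set of $G$, the near-critical points have superpolynomially small measure. Known Sard theorems in infinite dimensions bound the set of critical values, and need sufficiently fast exponential approximability by finite dimensional maps; see \cite{LRT} and the references there. Thm.~\ref{thm:sard} has a different conclusion and needs only algebraic decay. For Gaussian polynomials of bounded degree, Kane \cite{Kane} studied the related question of what can cause poor anticoncentration.

In Sec.~\ref{sec:sampler} we use Thm.~\ref{thm:sard} to build a sampler whose acceptance probability does not deteriorate as $\sigma\to0$. Sec.~\ref{sec:conv} turns it into a ReLU network, proves the convergence rate, transfers it to the Banach space $Y$, and discusses sharpness. The proofs are collected in the appendix.

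\section{Main result}\label{sec:main}
Let $b=(b_j)_{j\in\N}$ be a nonincreasing summable sequence of positive numbers, and set
\[
\|y\|_b:=\sum_{j\in\N}b_j|y_j|,\qquad E:=\{y\in\R^\N:\|y\|_b<\infty\},\qquad E_\C:=\{z\in\C^\N:\|z\|_b<\infty\}.
\]
Then $\mu(E)=1$. We write $W_1$ for the $1$-Wasserstein distance on $(E,\|\cdot\|_b)$. The Euclidean norm is $|\cdot|$, and $[k]:=\{1,\dots,k\}$, $y_{[k]}:=(y_j)_{j\le k}$, $y_{>k}:=(y_j)_{j>k}$.

\begin{assumption}\label{ass}
For constants $p\in(0,1)$, $\alpha\in[1,2)$ and $M<\infty$, the following hold:
\begin{enumerate}[label=(\alph*)]
\item $\sum_{j\in\N}b_j^p<\infty$,
\item $G:E\to\R^m$ extends holomorphically to $\{z\in E_\C:\|\Im z\|_b<1\}$, and on this set
\[\log|G(z)|\le M(1+\|z\|_b)^\alpha,\]
\item at some point $y\in E$, the vectors $\partial_jG(y)$, $j\in\N$, span $\R^m$.
\end{enumerate}
\end{assumption}

Item (c) only says that the $m$ observations are functionally independent. It is a condition at a single point, and it does not exclude critical points elsewhere.

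The size of a ReLU network is the number of its nonzero weights. A \emph{generator of size $N$} is given by a number $n\le N$, a set $\cJ\subset\N$ with $|\cJ|\le N$, and a ReLU network $\Psi:\R^n\times\R^m\times[0,1]\to\R^{\cJ}$ of size at most $N$. It is the map $\tilde T(\cdot;\vs,\sigma):\R^\N\to\R^\N$ with components
\begin{equation}\label{eq:gen}
\tilde T_j(x;\vs,\sigma):=\begin{cases}\Psi_j(x_{[n]},\vs,\sigma)&j\in\cJ,\\ x_{n+j}&j\notin\cJ.\end{cases}
\end{equation}
As in \cite{ZM}, components that are copied from the reference sample carry no degrees of freedom.

\begin{theorem}\label{thm:main}
Let Assumption \ref{ass} hold. There is a Borel set $\cS\subseteq\R^m$ with $\mu(G\in\cS)=1$ that has the following property. For every $0<s<\frac1p-\frac12$ there exist generators $\tilde T_N$ of size $N\in\N$ such that for all $\vs_0\in\cS$ and $B<\infty$
\begin{equation}\label{eq:main}
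\sup_{0\le\sigma\le1}\ \sup_{|\vs-\vs_0|\le B\sigma}W_1\big(\tilde T_N(\cdot;\vs,\sigma)_\sharp\mu,\ \pi^\vs_\sigma\big)\le CN^{-s}\qquad\forall N\in\N .
\end{equation}
The constant $C$ depends on $G$, $b$, $s$, $\vs_0$ and $B$. The generators do not depend on $\vs_0$ or $B$.
\end{theorem}

In particular, for $\mu$-almost every ground truth $y^\dagger$ and every noise realization $\eta$, the bound holds along the whole path $\vs=G(y^\dagger)+\sigma\eta$, $0\le\sigma\le1$, with a single constant. The threshold $\frac1p-\frac12$ is the familiar mean square rate for sparse approximation of $G$ itself. Prop.~\ref{prop:sharp} shows that it cannot be raised for generators of the form \eqref{eq:gen}, and that exceptional data do occur.

\begin{remark}
Unlike the maps in \cite{ZM}, our generators are neither triangular nor invertible. The constant in \eqref{eq:main} is not explicit. The error is measured in $W_1$ because $\pi_0^\vs$ lives on a level set, and is in general singular with respect to its approximations.
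\end{remark}

\begin{example}[Lognormal diffusion]
Let $\mathrm D$ be a bounded domain, $Y=L^\infty(\mathrm D)$ and $\|\psi_j\|_Y\le b_j$ with $b\in\ell^p$. For $f\in H^{-1}(\mathrm D)$ let $u(\psi)\in H_0^1(\mathrm D)$ solve $-\nabla\cdot(e^\psi\nabla u)=f$, and set $G(y):=\mathcal O(u(\Phi(y)))$ with a bounded linear $\mathcal O:H_0^1(\mathrm D)\to\R^m$. If $\|\Im\psi\|_\infty<1$, then $\Re e^\psi\ge\cos(1)e^{-\|\psi\|_\infty}$. By the Lax--Milgram lemma and the holomorphy of operator inversion, $u$ is holomorphic on this strip, with $\|u(\psi)\|_{H_0^1}\le Ce^{\|\psi\|_\infty}$. Hence (a) and (b) hold with $\alpha=1$. Thm.~\ref{thm:main} therefore applies whenever the linearized forward map is onto at one point, for example at $y=0$. A general noise covariance $\sigma^2\Gamma$ is covered by replacing $G$ with $\Gamma^{-1/2}G$.
\end{example}

Throughout, $\eps>0$ is a small parameter, and
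\begin{equation}\label{eq:scales}
\lambda:=\log(1/\eps),\qquad\rho:=\sqrt\lambda\,\log\lambda,\qquad H:=\exp\big(\lambda^{(2+\alpha)/4}\big)=\eps^{-o(1)} .
\end{equation}

\section{A Sard theorem in infinite dimensions}\label{sec:sard}
For $y\in E$ let $\smin(y)$ be the smallest of the $m$ singular values of $DG(y):\ell^2\to\R^m$. Where $\smin$ is not small, a small error in $G$ moves the level sets only slightly. In finite dimensions, Sard's theorem says that almost every level set avoids the zeros of $\smin$. This fails under Assumption \ref{ass}.

\begin{example}[after Kupka \cite{Kupka}]
Let $b_j=2^{-j/3}$ and $G(y)=\sum_j2^{-j}(3y_j^2-2y_j^3)$. Assumption \ref{ass} holds for every $p\in(0,1)$. All points of $\{0,1\}^\N$ are critical, and their values fill $[0,1]$.
\end{example}

What remains true is that, on almost every level set, the critical points behave like a set of infinite codimension.

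\begin{theorem}\label{thm:sard}
Let Assumption \ref{ass} (a) and (b) hold. For Lebesgue-almost every $\vs\in\R^m$ and every $q\in\N$ there is $C<\infty$ such that
\begin{equation}\label{eq:sard}
\mu\big(|G-\vs|\le r,\ \smin\le\eps\big)\le Cr^m\eps^q\qquad\forall\,0<r\le\eps\le1 .
\end{equation}
\end{theorem}

\begin{corollary}\label{cor:mall}
Under Assumption \ref{ass}, almost surely $\E\big[\det(DG\,DG^\top)^{-q}\,\big|\,G\big]<\infty$ for all $q\in\N$.
\end{corollary}

Thus the nondegeneracy condition of Malliavin calculus holds automatically after conditioning on $G$. Without conditioning it fails already for $G(y)=y_1^2$. Holomorphy cannot be weakened to smoothness:

\begin{example}
Let $g:\R\to[0,1]$ be smooth with $g=0$ on $(-\infty,-1]$ and $g=1$ on $[1,\infty)$, and let $G(y)=\sum_j2^{-j}g(y_j)$. If $b_j$ is a negative power of $j$, all derivatives of $G$ are bounded on $E$. Given $\vs\in[0,1]$, require $y_j\ge1$ or $y_j\le-1$ for $j\le n$, according to the binary digits of $\vs$. This event has probability at least $8^{-n}$, and on it $|G-\vs|+\smin\le C2^{-n}$. So \eqref{eq:sard} fails for $q=3$ and every $\vs\in[0,1]$.
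\end{example}

Lagrange multipliers and the maximal inequality reduce Thm.~\ref{thm:sard} to a quantitative statement on scalar functions.

\begin{proposition}\label{prop:scalar}
Let $F:E\to\R$ satisfy Assumption \ref{ass} (a) and (b), and let
\[
\mathcal Z(\vs,\eps):=\{y\in E:\ |F(y)-\vs|\le\eps,\ |\partial_jF(y)|\le\eps b_j\ \ \forall j\in\N\}.
\]
For every $q\in\N$ there are $C<\infty$ and $\eps_0>0$, depending only on $q$, $b$, $p$, $M$ and $\alpha$, such that for $\eps\le\eps_0$ the set of $\vs\in\R$ with $\mu(\mathcal Z(\vs,\eps))>\eps^q$ has Lebesgue measure at most $\exp(-\lambda/(\log\lambda)^C)$.
\end{proposition}

Exponents below one would follow at once from Fubini's theorem. The point is that $q$ is arbitrary. The proof rests on two finite dimensional lemmas in which the dependence on the dimension is explicit. The first is a complex form of Yomdin's quantitative Sard theorem \cite{Yomdin}.

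\begin{lemma}\label{lem:count}
Let $P$ be a polynomial of degree at most $k\ge1$ on $\C^c$, and let $\omega>0$. The set $\{P(\zeta):|\zeta|\le1,\ |\nabla P(\zeta)|\le\omega\}$ is covered by at most $5(9k)^c$ discs of radius $2\omega$.
\end{lemma}

The second says that if a holomorphic map is not too small on a complex sphere, then its real sublevel sets inside are thin, even after some coordinates are projected out. Let $B_L:=\{\zeta\in\C^c:|\zeta|<L\}$.

\begin{lemma}\label{lem:block}
There is an absolute constant $C_0$ such that the following holds. Let $0\le c'<c$ be integers, $L\ge4$ and $0<\omega\le1/L$. Set $K:=\lceil60\log(1/\omega)/\log L\rceil$ and assume $K^{c'}\le2^c$. Let $f:B_L\to\C^n$ be holomorphic with $|f|\le1$ on $B_L$ and $|f|\ge\omega$ on $\{|\zeta|=1\}$. Then for $\eps\le\frac14$ the projection of
\[\{t\in\R^c:\ |t|\le\tfrac14,\ |f(t)|\le\eps\}\]
onto the last $c-c'$ coordinates has Lebesgue measure at most $C_0^c\,(\eps\omega^{-10})^{c/(2K)}$.
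\end{lemma}

Lemma \ref{lem:block} is modelled on the inequalities between multiplicities and log canonical thresholds in \cite{dFEM,Demailly,DP}. Its proof combines an auxiliary polynomial with H\"ormander's $L^2$ estimate, a combination that goes back to Bombieri \cite{Bombieri}.

The two lemmas are used as follows. Through a prior sample we pass a random polynomial disc of dimension $c$, slightly less than $\lambda$. By Lemma \ref{lem:count}, for most $\vs$ the disc rarely comes close to a critical point with value $\vs$. We need more, because the samples that matter are themselves very rare. By Gaussian isoperimetry, such a sample differs from a typical one by a Cameron--Martin vector. Near each boundary point of the disc, this vector can be absorbed cheaply into the random coefficients. So even for rare samples the \emph{boundary} of the disc stays away from the critical set, and Lemma \ref{lem:block} gains a fixed power of $\eps$. Since that lemma allows us to discard the first $c'$ coordinates, the gains from nested discs multiply.

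\section{Sampling on level sets}\label{sec:sampler}
We first record what Thm.~\ref{thm:sard} means for the posterior. By Fernique's theorem there is $a_0>0$ such that
\[
V(y):=\exp(a_0\|y\|_b^2)+\sum_{j\in\N}j^{-2}\exp(y_j^2/4)
\]
is $\mu$-integrable.

\begin{lemma}\label{lem:typical}
Under Assumption \ref{ass} there is a Borel set $\cS$ with $\mu(G\in\cS)=1$ such that the following holds for every $\vs_0\in\cS$. As $\sigma\to0$, $\pi_\sigma^{\vs_0}\to\pi_0^{\vs_0}$ weakly. Moreover, for all $B,q<\infty$ there is $C$ such that for $0<\sigma\le1$ and $|\vs-\vs_0|\le B\sigma$:
\begin{enumerate}[label=(\roman*)]
\item $Z(\vs,\sigma)\ge1/C$ and $\int V\dd\pi^\vs_\sigma\le C$,
\item $\pi^\vs_\sigma(\smin\le h)\le Ch^q$ for all $h\in(0,1]$ with $\sigma\le2h^2$.
\end{enumerate}
\end{lemma}

The sampler moves a prior sample onto a level set by changing $m$ of its coordinates, and then corrects the distribution by rejection. Sampling from submanifolds by slicing and reweighting is a known idea; see, e.g., \cite{BM}. Fix $\delta\in(0,1)$ and let
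\[
h:=\eps^\delta,\qquad d:=\lceil h^{-3}\rceil,\qquad\beta:=h^{3m},\qquad\gamma:=\beta^{2m+3},
\]
\[
\Omega:=\big\{y\in E:\ \|y\|_b\le\rho,\ |y_j|\le\lambda\ \ \forall j\le d\big\}.
\]
Below, $I$ runs over the subsets of $[d]$ with $m$ elements. Set $A_I:=(\partial_jG)_{j\in I}\in\R^{m\times m}$ and
\[
\chi_I:=\frac{(|\det A_I|-2\beta)_+}{\max\{\beta,\sum_{I'}(|\det A_{I'}|-2\beta)_+\}},\qquad\chi:=\sum_I\chi_I\in[0,1].
\]
Let $\vartheta(\sigma)$ equal $1$ on $[0,h^2]$ and $0$ on $[2h^2,\infty)$, and be affine in between.

For $\sigma>0$, a \emph{trial} draws independently $y\sim\mu$, $\eta\sim\mathcal N(0,I_m)$, and $\mathsf u$ uniform on $[0,1]$. Let $Q_I$ be the cube of points $z$ that agree with $y$ outside $I$ and satisfy $|z_j-y_j|\le\beta^2$ for $j\in I$. If $\|y\|_b\le2\rho$ and $|\det A_I(y)|\ge\beta$, then for small $\eps$ the map
\begin{equation}\label{eq:chord}
z\mapsto\mathrm{proj}_{Q_I}\big(z-A_I(y)^{-1}(G(z)-\vs-\sigma\eta)\big),
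\end{equation}
acting on the coordinates in $I$, is a contraction of $Q_I$. We call its fixed point $y^I$. In all other cases $y^I:=y$. The candidates $y^I$ and $y^0:=y$ receive the weights
\begin{equation}\label{eq:weights}
\begin{aligned}
w_I&:=\gamma\,\vartheta(\sigma)\,\frac{\chi_I(y^I)\,1_\Omega(y^I)}{\max\{\beta,|\det A_I(y^I)|\}}\prod_{j\in I}\frac{\beta^2-|y_j^I-y_j|}{\beta^4}\,e^{(y_j^2-(y_j^I)^2)/2},\\
w_0&:=\gamma\,(1-\vartheta(\sigma))\,\varphi_\sigma(G(y)-\vs).
\end{aligned}
\end{equation}
We lay consecutive intervals of these lengths in $[0,1]$. The trial accepts the candidate whose interval contains $\mathsf u$, and fails if there is none.

\begin{proposition}\label{prop:trial}
Let Assumption \ref{ass} hold, $\vs_0\in\cS$ and $B<\infty$. There are $C$ and $\eps_0>0$ such that for $\eps\le\eps_0$, $0<\sigma\le1$ and $|\vs-\vs_0|\le B\sigma$, the weights sum to at most one and the trial succeeds with probability at least $\gamma/C$. Given success, the law of the accepted candidate is within total variation distance $C\eps$ of $\pi_\sigma^\vs$.
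\end{proposition}

The number of trials needed is about $1/\gamma=\eps^{-3m(2m+3)\delta}$. We may take $\delta$ as small as we wish because $q$ is arbitrary in Thm.~\ref{thm:sard}. This is why the rate is not degraded.

\section{Convergence of the pushforward measures}\label{sec:conv}
To pass to networks, it is convenient to allow multiplications at first. A \emph{circuit} is a feedforward network in which each node computes an affine combination of earlier nodes, the positive part of one, or the product of two. Its size is its number of edges. A family of circuits indexed by $\eps$ is \emph{tame} if, for some $C$, the depth is at most $\lambda^C$, while the size, the coefficients and all node values are at most $\exp(\lambda^C)$ in modulus whenever all inputs lie in $[-\lambda,\lambda]$.

The forward map has to be approximated with high probability, and not just in mean square. We obtain this by combining the usual coefficient bounds with Maurey's sampling argument \cite{Pisier}.

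\begin{lemma}\label{lem:surrogate}
Let $F:E\to\R$ satisfy Assumption \ref{ass} (a) and (b), and let $0<s<\frac1p-\frac12$. For small $\eps$ there are tame circuits $\tilde F$ of size at most $\eps^{-1/s}$ with $\mu(|F-\tilde F|>\eps)\le\eps$. The threshold for $\eps$ and the tameness constant depend only on $s$, $b$, $p$, $M$ and $\alpha$.
\end{lemma}

Running the sampler with these surrogates gives the following statement, which implies Thm.~\ref{thm:main}.

\begin{theorem}\label{thm:conv}
Let Assumption \ref{ass} hold, $0<s<\frac1p-\frac12$ and $\delta\in(0,1)$. There is $C_1$, depending only on $m$, and for small $\eps$ there are generators $\tilde T_\eps$ of size at most $\eps^{-1/s-C_1\delta}$, such that for all $\vs_0\in\cS$ and $B<\infty$
\[
\sup_{0\le\sigma\le1}\ \sup_{|\vs-\vs_0|\le B\sigma}W_1\big(\tilde T_\eps(\cdot;\vs,\sigma)_\sharp\mu,\ \pi^\vs_\sigma\big)\le C\eps^{1-C_1\delta}
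\]
with $C$ independent of $\eps$.
\end{theorem}

Next we return to the Banach space $Y$ and truncate the expansion, so that at most $2N$ latent variables are used.

\begin{corollary}\label{cor:Y}
In the setting of Thm.~\ref{thm:main}, let $\|\psi_j\|_Y\le b_j$ for all $j$. Then \eqref{eq:main} also holds for the pushforwards under $\Phi$, in the Wasserstein distance on $Y$. For the law of the finite sum $\sum_{j\in\cJ\cup[N]}\tilde T_{N,j}\psi_j$ it holds with rate $\min\{s,\frac1p-1\}$, and with rate $s$ if $Y$ is a Hilbert space.
\end{corollary}

Finally, letting $p_0\uparrow p$ in the next proposition shows that neither the threshold $\frac1p-\frac12$ nor the exceptional set can be removed from Thm.~\ref{thm:main}.

\begin{proposition}\label{prop:sharp}
Let $0<p_0<p$ and $b_j=j^{-1/p_0}$. There is $c>0$ such that every generator $\tilde T$ of size $N$ satisfies:
\begin{enumerate}[label=(\roman*)]
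\item if $G(y)=\sum_jb_jy_j$, then $W_1(\tilde T(\cdot;\vs,0)_\sharp\mu,\pi_0^\vs)\ge cN^{-1/p_0+1/2}$ for almost every $\vs$,
\item if $G(y)=\sum_jb_j^2y_j^2$, then $\liminf_{\sigma\to0}W_1(\tilde T(\cdot;0,\sigma)_\sharp\mu,\pi_\sigma^0)\ge cN^{-1/p_0+1}$.
\end{enumerate}
\end{proposition}

\section{Conclusions}
For holomorphic inverse problems with Gaussian priors, neither the dimension of the unknown nor the precision of the measurements limits the rate at which the posterior can be generated. This holds although the likelihood becomes singular and the level sets of the forward map may contain critical points. The reason is Thm.~\ref{thm:sard}, by which typical level sets give extremely little mass to the neighborhoods of those points.

Our results are asymptotic approximation statements for a fixed number $m$ of observations. We have not tried to make the constants small, and we do not address training. It remains open whether the same rate can be reached with triangular or invertible maps, and how the constants behave as $m$ grows.

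\appendix
\section{Proofs of Sec.~\ref{sec:sard}}
In all proofs $\eps$ is sufficiently small, and $C$ denotes constants independent of $\eps$. An event is \emph{negligible} if its probability is $O(\eps^q)$ for every $q$. We use three standard facts about a standard Gaussian sequence $\xi$ \cite{Bogachev}:
\begin{enumerate}[label=(G\arabic*)]
\item If $g$ is $\Lambda$-Lipschitz along $\ell^2$, then $\E e^{g(\xi)}\le\exp(\E g(\xi)+\Lambda^2/2)$.
\item If $\mathcal A$ is compact and $\PP(\xi\in\mathcal A)\ge\frac12$, then $\xi\in\mathcal A+\{\|v\|_{\ell^2}\le r\}$ with probability at least $1-e^{-r^2/2}$.
\item $\PP(\xi+v\in\mathcal A)\le\PP(\xi\in\mathcal A)^{1/2}\exp(\|v\|_{\ell^2}^2/2)$, by the Cameron--Martin formula and Cauchy--Schwarz.
\end{enumerate}
By (G1), the event $\{\|y\|_b>\rho/2\}$ is negligible, and so is $\{|y_{[J]}|>\rho\}$ if $J\le\lambda$. Since $b_j\le Cj^{-1/p}$,
\begin{equation}\label{eq:tail}
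\|b_{>J}\|_{\ell^1}\le CJ^{1-1/p},\qquad\|b_{>J}\|_{\ell^2}\le CJ^{1/2-1/p}.
\end{equation}
Finally, $\rho^\alpha=o(\log H)$. So by Cauchy's estimates, a map satisfying Assumption \ref{ass} (b) and its Fr\'echet derivatives up to any fixed order are bounded by $H$ on
\begin{equation}\label{eq:H}
\{z\in E_\C:\ \|z\|_b\le C\rho,\ \|\Im z\|_b\le\tfrac12\}.
\end{equation}

\subsection{Lemma \ref{lem:count}}
We use Lelong's volume bounds \cite{Chirka}. Let $X$ be a closed complex submanifold of dimension $c$ in $\C^n$, and let $v_c$ be the volume of the unit ball of $\C^c$. A ball of radius $r$ centered on $X$ meets $X$ in volume at least $v_cr^{2c}$. If $X$ is algebraic, any ball of radius $r$ meets $X$ in volume at most $\deg(X)\,v_cr^{2c}$.

\begin{proof}[Proof of Lemma \ref{lem:count}]
By scaling $P$ we may take $\omega=1$. Consider the graphs
\[X:=\{(\zeta,\nabla P(\zeta))\}\subset\C^{2c},\qquad X':=\{(\zeta,\nabla P(\zeta),P(\zeta))\}\subset\C^{2c+1}.\]
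By B\'ezout's theorem $\deg X\le k^c$. The Hermitian metric of $X'$ is that of $X$ plus the rank one form $|\mathrm dP|^2$. Hence the volume element of $X'$ is at most $1+|\nabla P|^2$ times that of $X$.

Take $n$ points with $|\zeta|\le1$ and $|\nabla P(\zeta)|\le1$ whose values are more than $2$ apart. The unit balls around the corresponding points of $X'$ are disjoint. In these balls $|\nabla P|\le2$ and $|(\zeta,\nabla P)|<3$. Thus $nv_c\le5k^cv_c3^{2c}$. A maximal such family gives the covering.
\end{proof}

\subsection{Lemma \ref{lem:block}}
We recall H\"ormander's theorem \cite[Thm.~4.4.2]{Hormander}. If $\phi$ is plurisubharmonic on a ball in $\C^c$ and $g$ is a $\bar\partial$-closed $(0,1)$-form with $\int|g|^2e^{-\phi}<\infty$, then $\bar\partial u=g$ has a solution with $\int|u|^2e^{-\phi}(1+|\zeta|^2)^{-2}\le\int|g|^2e^{-\phi}$.

\begin{proof}[Proof of Lemma \ref{lem:block}]
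Let $\mathcal H$ be the space of square integrable holomorphic functions on $B_1$, with the $L^2(B_1)$ norm $\|\cdot\|$. Set $D:=\log(1/\omega)/\log L\ge1$.

{\bf Step 1.} We reduce elements of $\mathcal H$ to polynomials, modulo functions that are small where $f$ is small. By Cauchy's estimate $f$ is $1$-Lipschitz on $\overline{B_1}$. Hence $|f|\ge\omega/2$ for $1-\omega/2\le|\zeta|\le1$. Choose $\chi\in C_c^\infty(B_1;[0,1])$ with $\chi=1$ on $B_{1-\omega/2}$ and $|\bar\partial\chi|\le4/\omega$.

For $P\in\mathcal H$, let $UP$ be the solution of $\bar\partial u=P\bar\partial\chi$ of minimal norm in $L^2(B_L,|f|^{-4c})$. It depends linearly on $P$. H\"ormander's theorem with $\phi=4c\log|f|$ gives
\begin{equation}\label{eq:horm}
\Big(\int_{B_L}|UP|^2|f|^{-4c}\Big)^{1/2}\le(1+L^2)\,\frac4\omega\Big(\frac2\omega\Big)^{2c}\|P\|\le\omega^{-8c}\|P\|.
\end{equation}
The function $\chi P-UP$ is holomorphic on $B_L$. As $|f|\le1$, its $L^2(B_L)$ norm is at most $2\omega^{-8c}\|P\|$. Split it into its Taylor polynomial $\Pi P$ of degree $k:=\lceil8cD\rceil$ and a remainder $SP$. Homogeneous polynomials of different degrees are orthogonal on balls, so
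\[\|SP\|\le L^{-k-1}\cdot2\omega^{-8c}\|P\|\le\tfrac12\|P\|.\]
On $B_{1/2}$ we have $P-SP=\Pi P+UP$. Applying this to $P':=(\mathrm{Id}-S)^{-1}P$ gives
\begin{equation}\label{eq:dec}
P=\Pi P'+UP'\quad\text{on }B_{1/2},\qquad\|P'\|\le2\|P\|.
\end{equation}

{\bf Step 2.} We construct an auxiliary polynomial. The range of $\Pi$ has dimension at most $\binom{k+c}c\le(10eD)^c$. The polynomials in the last $c-c'$ variables, of degree less than $K$ in each variable, form a space of dimension
\[K^{c-c'}\ge(K/2)^c\ge(30D)^c>(10eD)^c.\]
So this space contains some $P\ne0$ with $\Pi P'=0$. Normalize $P$ so that its largest coefficient has modulus one. Then $\|P\|\le K^cv_c^{1/2}$.

Let $|t|\le\frac14$ and $|f(t)|\le\eps$. The complex ball of radius $\eps$ around $t$ lies in $B_{1/2}$, and $|f|\le2\eps$ on it. The mean value inequality, \eqref{eq:dec} and \eqref{eq:horm} give
\[|P(t)|\,\eps^cv_c^{1/2}\le(2\eps)^{2c}\cdot2\omega^{-8c}\|P\|,\qquad\text{so}\qquad|P(t)|\le(K\eps\omega^{-10})^c.\]

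{\bf Step 3.} We bound the sublevel sets of $P$. A nonzero univariate polynomial $g$ of degree less than $K$ can be written as $a\prod_i(t-z_i)/\max\{1,|z_i|\}$, and then all its coefficients are at most $2^K|a|$ in modulus. The modulus of each factor, raised to the power $-\frac12$, has integral over $[-1,1]$ bounded by an absolute constant. H\"older's inequality therefore gives
\[\int_{-1}^1|g|^{-1/(2K)}\dd t\le C|g_i|^{-1/(2K)}\]
for every coefficient $g_i$ of $g$, with $C$ absolute. Applying this in one variable after the other yields $\int_{[-1,1]^{c-c'}}|P|^{-1/(2K)}\le C^c$. Markov's inequality, Step 2 and $K^{1/(2K)}\le2$ finish the proof.
\end{proof}

\subsection{Prop.~\ref{prop:scalar}}
\begin{proof}[Proof of Prop.~\ref{prop:scalar}]
We first fix the parameters
\[
\theta:=\frac{1-p}{100},\qquad\kappa:=10^{-5}\theta,\qquad R:=\Big\lceil\frac{q+2}\kappa\Big\rceil,\qquad L:=\lambda^\theta,\qquad J:=\Big\lfloor\frac{\lambda}{\lceil\log\lambda\rceil^{2R+2}}\Big\rfloor,
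\]
\[
c_i:=J\lceil\log\lambda\rceil^{2i},\qquad n_i:=100\,c_i\log\lambda\qquad(0\le i\le R),\qquad c:=c_R .
\]
Then $n_i=o(\lambda)$, while $\log H$ and $\rho^2/L^2$ are $o(n_i)$. By \eqref{eq:tail},
\begin{equation}\label{eq:small}
\|b_{>J}\|_{\ell^1}+\rho\,\|b_{>J}\|_{\ell^2}\le L^{-50}.
\end{equation}
We write points of $E$ as $(z,x)$, with a head $z\in\R^J$ and a tail $x=(x_j)_{j>J}$.

{\bf Step 1.} We introduce random discs. For $\nu\in\N_0^c$ with $1\le|\nu|_1\le22$ let
\[e_\nu(\zeta):=(|\nu|_1!/\nu!)^{1/2}\zeta^\nu,\qquad\text{so that}\qquad|e(\zeta)|^2=\sum_{k=1}^{22}|\zeta|^{2k}\]
for the vector $e=(e_\nu)_\nu$. Take independently a standard Gaussian head $z$, standard Gaussian tails $\xi_0$ and $\xi_\nu$, and a point $t$ uniform in $[-1/\lambda,1/\lambda]^c$. Note that $|t|\le1/L$ and $|e(t)|\le2/L$. Define
\[
\tau:=(1-|e(t)|^2)^{1/2},\qquad\Theta(\zeta):=\tau\xi_0+\sum_\nu e_\nu(\zeta)\xi_\nu\quad(\zeta\in\C^c),\qquad x:=\Theta(t).
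\]
Given $t$, the tail $x$ is standard Gaussian and uncorrelated with $\xi'_\nu:=\xi_\nu-e_\nu(t)x$. Hence $(z,x)\sim\mu$, and $(z,x)$ is independent of $(t,\xi')$. Given $t$, the vectors $(\xi'_{\nu,j})_\nu$, $j>J$, are independent Gaussians with covariance $\mathrm{Id}-e(t)e(t)^\top\ge\frac12\mathrm{Id}$. In these variables
\begin{equation}\label{eq:disc}
\Theta=\Theta[t,x,\xi']:=x+\sum_\nu\big(\xi'_\nu+e_\nu(t)x\big)\big(e_\nu-e_\nu(t)\big).
\end{equation}

Let $\|\Theta\|_*:=\sup_{|\zeta|\le2L^2}\|\Theta(\zeta)\|_b$. For $|\zeta|\le4L^2$ we have $|(\tau,e(\zeta))|\le L^{45}$. By \eqref{eq:small}, as a function of the Gaussian variables, $\lambda L\|\Theta(\zeta)\|_b$ has mean at most $\lambda/2$ and Lipschitz constant at most $\sqrt\lambda$. So (G1) gives $\E\exp(\lambda L\|\Theta(\zeta)\|_b)\le e^\lambda$. This exponential is plurisubharmonic in $\zeta$. Its supremum over $B_{2L^2}$ is therefore at most $4^c$ times its average over $B_{4L^2}$. Thus
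\begin{equation}\label{eq:adm}
\PP(\|\Theta\|_*>\tfrac18)\le4^ce^{\lambda-\lambda L/8},
\end{equation}
which is negligible.

For $1\le i\le R$ and any polynomial map $\Theta$ with $\|\Theta\|_*\le\frac14$, set
\[
g_i(z',\zeta):=F\big(z',\Theta(\zeta,t_{>c_i})\big),\qquad f_i:=(g_i-\vs,\nabla g_i),\qquad z'\in\R^J,\ \zeta\in\C^{c_i},
\]
where the gradient is taken in all $J+c_i$ variables. Let $|z'|\le\rho$ and $|\zeta|\le L^2$. Cauchy's estimate gives $\|D\Theta\|\le1$ there. By \eqref{eq:H}, we then have $|g_i|+|\nabla g_i|\le CH$, and $f_i(z',\zeta)$ is a $CH$-Lipschitz function of the value and the derivative of $\Theta$ at $(\zeta,t_{>c_i})$.

{\bf Step 2.} We define the exceptional values. Let $\mathcal B_i$ be the set of pairs $(t,\Theta)$ such that
\[
\|\Theta\|_*\le\tfrac14\quad\text{and}\quad|f_i(z',\zeta)|\le e^{-0.99n_i}\ \text{ for some }|z'|\le\rho,\ |\zeta|\le L .
\]
Fix $(t,\Theta)$ with $\|\Theta\|_*\le\frac14$, and let $r_0:=1/(12+12\|b\|_{\ell^2})$. The set $\{|z'|\le\rho,\ |\zeta|\le L\}$ has real dimension at most $3c_i$. It is covered by $\lambda^{3c_i}$ balls of radius $r_0$ with centers in the set. On the concentric complex balls of radius $3r_0$, the function $g_i$ is holomorphic and bounded by $H$. So on each small ball, its Taylor polynomial of degree $\lceil\lambda\rceil$ approximates $g_i$ and $\nabla g_i$ within $CH\lambda3^{-\lambda}\le e^{-n_i}$.

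We apply Lemma \ref{lem:count} to these polynomials, rescaled to the unit ball, in dimension $J+c_i\le2c_i$. It shows that the $\vs\in\R$ for which $(t,\Theta)\in\mathcal B_i$ have Lebesgue measure at most $\lambda^{6c_i}e^{-0.99n_i}\le e^{-0.9n_i}$. By Fubini's theorem and Markov's inequality,
\begin{equation}\label{eq:goodvalue}
\PP\big((t,\Theta)\in\mathcal B_i\big)\le e^{-0.8n_i}\qquad\forall\,1\le i\le R
\end{equation}
for all $\vs$ outside a set of measure $Re^{-0.1n_1}\le\exp(-\lambda/(\log\lambda)^C)$. From now on we fix $\vs$ satisfying \eqref{eq:goodvalue}, and show that $\mathcal Z:=\mathcal Z(\vs,\eps)$ has measure at most $\eps^q$.

{\bf Step 3.} We show that the boundary spheres avoid the near-critical set, even for very unlikely $x$. By \eqref{eq:goodvalue}, Markov's inequality and inner regularity, there is a compact set $\mathcal A$ of tails, of Gaussian measure at least $\frac12$, such that
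\begin{equation}\label{eq:nice}
\PP\big((t,\Theta[t,x',\xi'])\in\mathcal B_i\big)\le4Re^{-0.8n_i}\qquad\forall x'\in\mathcal A,\ 1\le i\le R.
\end{equation}
Let $\mathcal A^+:=\mathcal A+\{\|v\|_{\ell^2}\le\rho\}$. By (G2), the event $x\notin\mathcal A^+$ is negligible. Let $\mathcal F_i$ be the event that
\[
\|\Theta\|_*\le\tfrac18\quad\text{and}\quad|f_i(z',\zeta^*)|\le e^{-n_i}\ \text{ for some }|z'|\le\rho,\ |\zeta^*|=L.
\]
We claim that
\begin{equation}\label{eq:claim}
\PP(\mathcal F_i\,|\,x)\le e^{-0.1n_i}\qquad\text{for every }x\in\mathcal A^+,
\end{equation}
where the conditional probability is computed from \eqref{eq:disc}.

Write $x=x'+v$ with $x'\in\mathcal A$ and $\|v\|_{\ell^2}\le\rho$. By \eqref{eq:small}, $\|v\|_b\le L^{-50}$. Let $u$ run over a $\frac12$-net of the unit sphere of $\C^{c_i}$, and let $a$ run over an $e^{-n_i/10}$-net of $\{a\in\C:|a-1|\le\frac23\}$. We can choose the nets so that there are at most $C5^{2c_i}e^{0.2n_i}$ pairs $(u,a)$. For each pair define, on $\C^c$,
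\[
Q_0(\zeta):=\Big(1-\frac{\langle\zeta_{[c_i]}-t_{[c_i]},u\rangle}{aL}\Big)^{11},\qquad Q(\zeta):=Q_0(\zeta)\,\overline{Q_0(\bar\zeta)} .
\]
The polynomial $Q$ has real coefficients and degree $22$, and $Q(t)=1$. Hence $Q=1+\sum_\nu Q_\nu(e_\nu-e_\nu(t))$ with real $Q_\nu$. It is a product of $22$ affine functions whose constant terms have modulus at most $2$ and whose linear parts have norm at most $3/L$. In the basis $(e_\nu)$, the coefficient norm of a product of linear forms is the norm of their symmetrized tensor product, which is at most the product of their norms. Therefore
\[|(Q_\nu)_\nu|\le C/L,\qquad\|Qv\|_*\le CL^{22}L^{-50}\le\tfrac18.\]

Suppose $\mathcal F_i$ occurs at $(z',\zeta^*)$. Choose $u$ within $\frac12$ of $\zeta^*/L$, and then $a$ within $e^{-n_i/10}$ of $\langle\zeta^*-t_{[c_i]},u\rangle/L$. At $(\zeta^*,t_{>c_i})$ we then have $|Q|+|\nabla Q|\le Ce^{-n_i}$. Replacing $\Theta$ by $\Theta-Qv$ thus changes $f_i(z',\zeta^*)$ by at most $CHe^{-n_i}$. Consequently $(t,\Theta-Qv)\in\mathcal B_i$.

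On the other hand, \eqref{eq:disc} gives
\[
\Theta[t,x'+v,\xi']-Qv=\Theta\big[t,x',\big(\xi'_\nu+(e_\nu(t)-Q_\nu)v\big)_\nu\big].
\]
For fixed $(u,a)$ and $t$, this is a deterministic shift of $\xi'$, of Cameron--Martin norm at most $C\rho/L$. We apply (G3) conditionally on $t$, average over $t$ with Jensen's inequality, and use \eqref{eq:nice}. Summing over $(u,a)$ gives
\[
\PP(\mathcal F_i\,|\,x)\le C5^{2c_i}e^{0.2n_i}\,(4Re^{-0.8n_i})^{1/2}\,e^{C\rho^2/L^2}\le e^{-0.1n_i},
\]
which is \eqref{eq:claim}.

Let $\mathcal E$ be the event that $(z,x)\in\mathcal Z$, $|z|\le\rho$, $\|\Theta\|_*\le\frac18$, and no $\mathcal F_i$ occurs. The events $\mathcal F_i$ do not involve $z$, and $\sum_ie^{-0.1n_i}\le\frac12$. So \eqref{eq:adm} and \eqref{eq:claim} imply
\begin{equation}\label{eq:half}
\mu(\mathcal Z)\le\PP(\mathcal E)+\tfrac12\mu(\mathcal Z)+O(\eps^{q+1}).
\end{equation}

{\bf Step 4.} We bound $\PP(\mathcal E)$ using only the randomness of $t$. We may assume $|\vs|\le H+1$, since otherwise $\mathcal E$ is empty. Fix $z$, $\xi_0$, $(\xi_\nu)_\nu$, and a number $\hat\tau\in\eps\mathbb Z\cap[0,1]$. Let $\mathcal T$ be the set of $t$ for which $\mathcal E$ holds and $0\le\tau-\hat\tau<\eps$. The map
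\[\hat\Theta:=\hat\tau\xi_0+\sum_\nu e_\nu\xi_\nu\]
does not depend on $t$. If $t\in\mathcal T$, then $\|\xi_0\|_b\le1$ because $\Theta(0)=\tau\xi_0$, and so $\|\Theta-\hat\Theta\|_*\le\eps$.

Let $\hat f_i$ be the function $f_i(z,\cdot)$ formed with $\hat\Theta$. It depends on $t$ only through $t_{>c_i}$. For $t\in\mathcal T$, the definitions of $\mathcal Z$ and $\mathcal F_i$ give
\[
|\hat f_i|\le CH\ \text{ on }B_{L^2},\qquad|\hat f_i|\ge\tfrac12e^{-n_i}\ \text{ on }\{|\zeta|=L\},\qquad|\hat f_i(t_{[c_i]})|\le CH\eps .
\]
We apply Lemma \ref{lem:block} to $\zeta\mapsto\hat f_i(L\zeta)/(CH)$, with the dimensions $c_{i-1}<c_i$ and with $\omega=e^{-2n_i}$. Here $K=\lceil12000\,c_i/\theta\rceil\le\lambda$. Hence $K^{c_{i-1}}\le2^{c_i}$ and $c_i/(2K)\ge2\kappa$.

It follows that for each value of $t_{>c_i}$, the block $(t_j)_{c_{i-1}<j\le c_i}$ of the points $t\in\mathcal T$ is confined to a set of probability at most
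\[
(C_0L\lambda)^{c_i}\,(\eps e^{20n_i})^{2\kappa}\le\eps^\kappa .
\]
This set does not depend on $t_{[c_{i-1}]}$. Integrating over the blocks in the order $i=1,\dots,R$ gives $\PP(t\in\mathcal T)\le\eps^{R\kappa}\le\eps^{q+2}$. There are at most $2/\eps$ values of $\hat\tau$, so $\PP(\mathcal E)\le2\eps^{q+1}$. Now \eqref{eq:half} yields $\mu(\mathcal Z)\le\eps^q$.
\end{proof}

\subsection{Thm.~\ref{thm:sard} and Cor.~\ref{cor:mall}}
\begin{proof}[Proof of Thm.~\ref{thm:sard}]
{\bf Step 1.} We show that for almost every $\vs$
\begin{equation}\label{eq:diag}
\mu(|G-\vs|\le\eps,\ \smin\le\eps)=O(\eps^q)\qquad\forall q\in\N.
\end{equation}
We may restrict to $\|y\|_b\le\rho$. If $\smin(y)\le\eps$, there is $a\in[-1,1]^m$, with one entry equal to $1$, such that $|a\cdot\partial_jG(y)|\le\sqrt m\,\eps$ for all $j$. By symmetry it suffices to treat the set $\mathcal Y$ of those $y$ for which $a_m=1$ is possible.

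Fix $\vs_1,\dots,\vs_{m-1}$ and define
\[
F(a',y):=G_m(y)+\sum_{i<m}a'_i\,(G_i(y)-\vs_i),\qquad a'\in\R^{m-1}.
\]
We regard $a'$ as $m-1$ further Gaussian coordinates with weight $\max\{1,b_1\}$. We choose $\iota\in(p,1)$ and give $y_j$ the weight $b_1^{1-\iota}b_j^\iota\ge b_j$. With these weights $F$ satisfies Assumption \ref{ass} (a) and (b), with exponent $p/\iota<1$. Apply Prop.~\ref{prop:scalar} for $\lambda\in\N$ and use the Borel--Cantelli lemma. For almost every $\vs_m$, the sets $\mathcal Z(\vs_m,\eps)$ associated with $F$ then have measure $O(\eps^q)$ for all $q$.

Let $y\in\mathcal Y$ and $|a'_i-a_i|\le\eps$ for $i<m$. At $(a',y)$ we have $|F-\vs_m|\le C\eps$ and $|\partial_{a_i'}F|\le\eps$, as well as
\[|\partial_{y_j}F|\le CH\min\{\eps,b_j\}\le CH\eps^{1-\iota}b_j^\iota .\]
So $(a',y)\in\mathcal Z(\vs_m,\eps^{(1-\iota)/2})$. By Fubini's theorem, $\mu(\mathcal Y)$ is at most $C\eps^{1-m}$ times the measure of this set. Hence $\mu(\mathcal Y)=O(\eps^q)$ for all $q$. The $\vs$ for which this fails form a Borel set that meets each line in the $m$th coordinate direction in a null set. This proves \eqref{eq:diag}.

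{\bf Step 2.} We pass to smaller radii. Fix $q$ and a bounded set $\mathcal D\subset\R^m$. For dyadic $\eps$ let
\[\mathcal D_\eps:=\{\vs\in\mathcal D:\ \mu(|G-\vs|\le2\eps,\ \smin\le\eps)\le\eps^{q+m+1}\}.\]
By Step 1, almost every $\vs\in\mathcal D$ lies in $\mathcal D_\eps$ for all small $\eps$. Cover $\mathcal D_\eps$ by $C\eps^{-m}$ balls of radius $\eps$ centered in $\mathcal D_\eps$. Let $\nu_\eps$ be the restriction of $G_\sharp(1_{\{\smin\le\eps\}}\mu)$ to the union of the doubled balls. Its mass is at most $C\eps^{q+1}$.

By the Hardy--Littlewood inequality, the maximal function of $\nu_\eps$ exceeds $\eps^q$ only on a set of measure $C\eps$. By the Borel--Cantelli lemma, \eqref{eq:sard} thus holds for almost every $\vs\in\mathcal D$ and all small dyadic $\eps$. Monotonicity extends it to all small $\eps$. The remaining $\eps$ are covered by the finiteness, almost everywhere, of the maximal function of $G_\sharp\mu$.
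\end{proof}

\begin{lemma}\label{lem:ac}
Under Assumption \ref{ass}, $G_\sharp\mu$ is absolutely continuous.
\end{lemma}
\begin{proof}
By (c) there are $I\subset\N$ with $|I|=m$ and $y^*\in E$ such that $g:=\det(\partial_jG)_{j\in I}$ satisfies $g(y^*)\ne0$. By continuity, every $y\in E$ belongs to $E_k:=\{y:g(y^*_{[k]},y_{>k})\ne0\}$ for some $k$. For $y\in E_k$, the function $g(\cdot,y_{>k})$ is real analytic and not identically zero, so its zeros form a null set. By Fubini's theorem $g\ne0$ almost everywhere. The claim follows from the area formula in the variables $(y_j)_{j\in I}$.
\end{proof}

\begin{proof}[Proof of Cor.~\ref{cor:mall}]
Divide \eqref{eq:sard} by $\mu(|G-\vs|\le r)$ and let $r\to0$. By Lemma \ref{lem:ac} and Lebesgue's differentiation theorem, for $G_\sharp\mu$-almost every $\vs$ we get $\pi_0^\vs(\smin\le\eps)\le C_q\eps^q$ for all $q$ and all dyadic $\eps\le1$. It remains to note that $\det(DG\,DG^\top)\ge\smin^{2m}$.
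\end{proof}

\section{Proofs of Sec.~\ref{sec:sampler}}
\subsection{Lemma \ref{lem:typical}}
\begin{proof}[Proof of Lemma \ref{lem:typical}]
By Lemma \ref{lem:ac}, Thm.~\ref{thm:sard} and the differentiation theorem, $G_\sharp\mu$-almost every $\vs_0$ satisfies \eqref{eq:sard} for all $q$, as well as
\begin{equation}\label{eq:dens}
\mu(|G-\vs_0|\le r)\ge r^m/C\quad(0<r\le1),\qquad\int_{\{|G-\vs_0|\le r\}}V\dd\mu\le Cr^m\quad(r>0).
\end{equation}
Let $g$ be the density of $G_\sharp\mu$, and let $\phi$ be bounded and continuous on $E$. Then $\int\phi\,\varphi_\sigma(G-\vs_0)\dd\mu$ is the convolution of $\varphi_\sigma$ with $\vs\mapsto g(\vs)\int\phi\dd\pi_0^\vs$, evaluated at $\vs_0$. It converges to that function at its Lebesgue points. Taking $\phi$ from a countable convergence determining family that contains $1$, we get $\pi_\sigma^{\vs_0}\to\pi_0^{\vs_0}$ for $G_\sharp\mu$-almost every $\vs_0$. Let $\cS$ be a Borel set of full $G_\sharp\mu$-measure on which all these properties hold.

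Let $|\vs-\vs_0|\le B\sigma$. On $\{|G-\vs_0|\le\sigma\}$ we have $\varphi_\sigma(G-\vs)\ge\sigma^{-m}/C$, so \eqref{eq:dens} gives $Z(\vs,\sigma)\ge1/C$. Next, $\varphi_\sigma(v-\vs)\le C\sigma^{-m}\exp(-|v-\vs_0|^2/(4\sigma^2))$. Hence for every measurable $\phi\ge0$
\[
\int\phi\dd\pi_\sigma^\vs\le C\int_0^\infty\Big(\sigma^{-m}\int_{\{|G-\vs_0|\le\sigma u\}}\phi\dd\mu\Big)\,u\,e^{-u^2/4}\dd u .
\]
For $\phi=V$ the bracket is at most $Cu^m$, which proves (i). For $\phi=1_{\{\smin\le h\}}$ it is at most $Cu^m$ for all $u$. By \eqref{eq:sard} it is at most $Cu^mh^q$ for $u\le1/(2h)$, since then $\sigma u\le h$. This proves (ii).
\end{proof}

\subsection{Prop.~\ref{prop:trial}}
\begin{proof}[Proof of Prop.~\ref{prop:trial}]
{\bf Step 1.} We check that the trial is well-defined. Let $\|y\|_b\le2\rho$. By \eqref{eq:H}, for $z\in Q_I$
\begin{equation}\label{eq:osc}
\|A_I(z)-A_I(y)\|\le CH\beta^2,\qquad|\det A_I(z)-\det A_I(y)|\le\beta/2 .
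\end{equation}
If moreover $|\det A_I(y)|\ge\beta$, then $\|A_I(y)^{-1}\|\le CH^{m-1}/\beta$. So \eqref{eq:chord} has Lipschitz constant $CH^m\beta\le\frac12$.

If $y^I\in\Omega$, the product of the exponentials in \eqref{eq:weights} is at most $2$. Thus $w_I\le2\gamma\beta^{-2m-1}=2\beta^2$, and there are at most $d^m\le C/\beta$ sets $I$. Also $w_0\le\gamma h^{-2m}$. Hence the weights sum to at most one.

{\bf Step 2.} We compute the law of the accepted candidate. Fix $I$, $\eta$ and $(y_j)_{j\notin I}$. Let $\mathcal R$ be the countable set of $z\in\Omega$ that agree with $y$ outside $I$ and satisfy $G(z)=\vs+\sigma\eta$ and $\chi_I(z)>0$.

If $w_I>0$, then $y^I$ is a fixed point of \eqref{eq:chord} in the interior of $Q_I$, so $y^I\in\mathcal R$. Conversely, let $z\in\mathcal R\cap Q_I$. Then $\|y\|_b\le2\rho$, and $|\det A_I(y)|\ge\beta$ by \eqref{eq:osc}. Since $z$ is a fixed point of \eqref{eq:chord}, $z=y^I$. For bounded measurable $\phi$ we therefore have
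\[
w_I\phi(y^I)=\gamma\vartheta(\sigma)\sum_{z\in\mathcal R}\frac{\phi(z)\chi_I(z)}{|\det A_I(z)|}\prod_{j\in I}\frac{(\beta^2-|z_j-y_j|)_+}{\beta^4}\,e^{(y_j^2-z_j^2)/2}.
\]
Integrating over $(y_j)_{j\in I}$ turns the product into the standard Gaussian density at $(z_j)_{j\in I}$. The point $\vs+\sigma\eta$ has density $\varphi_\sigma(\cdot-\vs)$. We integrate over it with the area formula, and then over $(y_j)_{j\notin I}$. This gives
\[\E[w_I\phi(y^I)]=\gamma\vartheta(\sigma)\int\phi\,\chi_I1_\Omega\,\varphi_\sigma(G-\vs)\dd\mu .\]
Adding all candidates,
\begin{equation}\label{eq:law}
\E\Big[w_0\phi(y^0)+\sum_Iw_I\phi(y^I)\Big]=\gamma Z(\vs,\sigma)\int\phi\,\big(1-\vartheta(\sigma)(1-\chi1_\Omega)\big)\dd\pi_\sigma^\vs .
\end{equation}

{\bf Step 3.} We bound the missing mass. Let $y\in\Omega$ and $\smin(y)\ge h$. By \eqref{eq:tail}, the columns $j>d$ of $DG(y)$ have Hilbert--Schmidt norm at most $CHd^{-1/2}\le h/2$. So the first $d$ columns have smallest singular value at least $h/2$. By the Cauchy--Binet formula,
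\[\max_I|\det A_I(y)|\ge(h/2)^md^{-m/2}\ge3\beta,\]
and thus $\chi(y)=1$. Outside $\Omega$ we have $V\ge1/\eps$. If $\vartheta(\sigma)>0$, then $\sigma\le2h^2$, and Lemma \ref{lem:typical} with $q\ge1/\delta$ gives
\[\int(1-\chi1_\Omega)\dd\pi_\sigma^\vs\le C\eps+Ch^q\le C\eps .\]
Together with \eqref{eq:law} and $Z(\vs,\sigma)\ge1/C$ this proves the proposition.
\end{proof}

\section{Proofs of Sec.~\ref{sec:conv}}
\subsection{Lemma \ref{lem:surrogate}}
We use the following form of Maurey's argument. Let $2\le r<\infty$, and let $f=\sum_\nu f_\nu$ with $\sum_\nu\|f_\nu\|_{L^r}^p\le S^p$. Then for each $n$, some sum of $2n$ multiples of the $f_\nu$, each of norm at most $S$, approximates $f$ in $L^r$ within $C_rSn^{1/2-1/p}$.

Indeed, keep the $n$ largest terms. The norms of the others sum to some $S'\le Sn^{1-1/p}$. Their sum is the expectation of the random function that equals $S'f_\nu/\|f_\nu\|_{L^r}$ with probability $\|f_\nu\|_{L^r}/S'$. Since $L^r$ has type $2$, an average of $n$ independent copies has expected error at most $C_rS'n^{-1/2}$.

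\begin{proof}[Proof of Lemma \ref{lem:surrogate}]
Let $J:=\lceil\lambda/(\log\lambda)^2\rceil$ and $k:=\lceil2\lambda\rceil$, and write $y=(z,x)$ with $z\in\R^J$. By \eqref{eq:tail} and (G1), we have $|z|\le\rho$ and $\|x\|_b\le\frac1{16}$ outside a negligible event.

{\bf Step 1.} We localize in $z$. Let $\phi_a$ be the tensor product hat functions at the points $a\in\lambda^{-1}\mathbb Z^J$ with $|a|\le\rho+1$. They sum to one on $\{|z|\le\rho\}$, and there are at most $(C\rho\lambda)^J=\eps^{-o(1)}$ of them. On the support of $\phi_a$ we have $\|(z-a,0)\|_b\le\|b\|_{\ell^1}/\lambda\le\frac1{16}$.

The function $F$ is bounded by $H$ on the complex ball of radius $\frac12$ around $(a,0)$. Its Taylor polynomial of degree $k$ at $(a,0)$ therefore has error at most $H4^{-k}\le\eps/2$ on the ball of radius $\frac18$. Write this polynomial as $\sum_\tau(\lambda(z-a))^\tau P_{a,\tau}(x)$. There are at most $(k+1)^J=\eps^{-o(1)}$ multiindices $\tau$, and $|(\lambda(z-a))^\tau|\le1$ on the support of $\phi_a$.

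{\bf Step 2.} We sparsify $P_{a,\tau}(x)=\sum_{|\nu|_1\le k}t_\nu x^\nu$. Cauchy's estimate, with radius $1/\lambda$ in each $z_j$ and radius $\nu_j/(4kb_j)$ in $x_j$, gives
\[|t_\nu|\le H\prod_{j:\nu_j>0}(4kb_j/\nu_j)^{\nu_j}.\]
Fix $r\ge2$. Gaussian moments satisfy $\|x^\nu\|_{L^r}\le\prod_{j:\nu_j>0}(r\nu_j)^{\nu_j}$. Since $kb_J\to0$,
\[
\sum_\nu\|t_\nu x^\nu\|_{L^r}^p\le H^p\prod_{j>J}\frac1{1-(4rkb_j)^p}\le H^p\exp(Ck^p)=\eps^{-o(1)} .
\]
Choose $s<s'<\frac1p-\frac12$ and $n:=\lceil\eps^{-1/s'}\rceil$. Maurey's argument gives polynomials $\tilde P_{a,\tau}$ with at most $2n$ monomials each, such that
\[\sum_{a,\tau}\|P_{a,\tau}-\tilde P_{a,\tau}\|_{L^r}\le\eps^{1+\iota}\]
for some $\iota>0$ that depends only on $s'$ and $p$. Take $r\ge2/\iota$. By Markov's inequality, $\sum_{a,\tau}|P_{a,\tau}-\tilde P_{a,\tau}|\le\eps/2$ outside an event of probability $C\eps^2$. Hence
\[\tilde F(z,x):=\sum_{a,\tau}\phi_a(z)\,(\lambda(z-a))^\tau\,\tilde P_{a,\tau}(x)\]
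has the required accuracy. It is a circuit of size $n\eps^{-o(1)}\le\eps^{-1/s}$ and depth $O(\lambda)$. Because $\|x^\nu\|_{L^r}\ge1$, the coefficients supplied by Maurey's argument are at most $\eps^{-o(1)}$. So the circuit is tame.
\end{proof}

\subsection{Thm.~\ref{thm:conv} and Thm.~\ref{thm:main}}
\begin{lemma}\label{lem:relu}
Tame circuits of size $S$ can be emulated by ReLU networks of size $S\lambda^C$, with error at most $\eps$ in each output, for all inputs in $[-\lambda,\lambda]$.
\end{lemma}
\begin{proof}
By \cite[Prop.~3]{Yarotsky} and scaling, multiplication on $[-A,A]^2$, $A\ge2$, is approximated within $\iota\in(0,1)$ by a ReLU network of size and depth $O(\log(A/\iota))$. Each layer of a tame circuit amplifies errors of size at most one by at most $\exp(\lambda^C)$, and there are at most $\lambda^C$ layers. So it suffices to take $A=1/\iota=\exp(\lambda^{C'})$ for a large $C'$. Values are carried across layers by $x=x_+-(-x)_+$, which costs another power of $\lambda$.
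\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:conv}]
In this proof, $h^{-*}$ denotes a power of $1/h$ whose exponent depends only on $m$. For small $\eps$ such powers absorb constants and fixed powers of $\lambda$ and $H$. The networks constructed below do not involve $\vs_0$ or $B$. In the analysis we first let $\sigma>0$ and $|\vs-\vs_0|\le B\sigma$, and take $\eps$ small in terms of $\vs_0$ and $B$.

{\bf Step 1.} We define the exact sampler. Run $n:=\lceil\lambda^2/\gamma\rceil\le h^{-*}$ independent trials. Let $\hat y$ be the candidate accepted in the first successful one, and $\hat y:=0$ if all fail. By Prop.~\ref{prop:trial}, all trials fail with probability at most $e^{-\lambda^2/C}$. Hence the law of $\hat y$ is within total variation distance $C\eps$ of $\pi_\sigma^\vs$.

{\bf Step 2.} We emulate one trial by a circuit. For each $I$, consider the Taylor polynomials of degree $\lceil1/\delta\rceil$ of $G,\partial_1G,\dots,\partial_dG$ at $y$, in the variables indexed by $I$. If $\|y\|_b\le\rho$, their errors on $Q_I$ are at most $CH\beta^{2/\delta}\le\eps$.

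The coefficients of these polynomials are $h^{-*}$ scalar functions of $y$. By Cauchy's estimates they satisfy Assumption \ref{ass} (a) and (b), with $2b$ in place of $b$ and with a common constant $M$. We replace them by the circuits of Lemma \ref{lem:surrogate}. Let $\cJ$ consist of $[d]$ and all coordinates read by these circuits. The uniform variable is generated as $\mathsf u=\exp(-(g_1^2+g_2^2)/2)$ from two further Gaussian inputs.

Call the trial \emph{regular} if $\|y\|_b\le\rho/2$, all surrogates have error at most $\eps$ at $y$, and $(y_j)_{j\in\cJ}$, $\eta$, $g_1$, $g_2$ have all entries in $[-\lambda/2,\lambda/2]$. This fails with probability at most $\eps h^{-*}$. In a regular trial $Q_I\subset\Omega$, and the circuit can evaluate $G,\partial_1G,\dots,\partial_dG$ within $C\eps$ at every point of every $Q_I$.

The circuit runs $\lceil2\lambda\rceil$ steps of \eqref{eq:chord} from $y$, using these approximate values. It replaces the inverse of a matrix $A$ by $\det(A)\adj(A)/\max\{\det(A)^2,\beta^2\}$. It then evaluates \eqref{eq:weights} without the factor $1_\Omega$, and with $\varphi_{\max\{\sigma,h^2\}}$ in place of $\varphi_\sigma$.

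Besides circuit operations, this needs reciprocals on $[\beta^2,A]$ with $A=\exp(\lambda^C)$, and the function $e^{-u}$ for $u\ge-1$. These are approximated within $\eps$ by
\[
\frac1A\prod_{i=0}^{k}\Big(1+\big(1-\tfrac uA\big)^{2^i}\Big)\qquad\text{and}\qquad\big(1-2^{-k}u\big)_+^{2^k},
\]
where $k\le\lambda^C$ and the powers are computed by repeated squaring. The iterates stay in $Q_I$ by construction, so the circuit is tame.

Consider a regular trial. If $|\det A_I(y)|<\beta$, then by \eqref{eq:osc} both the exact and the computed weight of $y^I$ vanish. Otherwise each computed step differs from the exact $\frac12$-contraction by at most $\eps h^{-*}$. The last iterate is then within $\eps h^{-*}$ of $y^I$. On the relevant range, the weights are $h^{-*}$-Lipschitz functions of the candidate and of the values of $G,\partial_1G,\dots,\partial_dG$ there. Thus all weights, and their partial sums $S_l$, are computed within $\eps h^{-*}$.

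{\bf Step 3.} We emulate the selection. Let $\mathrm r(x):=x_+-(x-1)_+$. The circuit takes
\[\mathrm r\big((S_l-\mathsf u)/\eps\big)-\mathrm r\big((S_{l-1}-\mathsf u)/\eps\big),\]
evaluated at the computed values, as the acceptance indicator of the $l$th candidate. In a regular trial this equals the exact indicator, unless $\mathsf u$ is within $\eps h^{-*}$ of some $S_l$. That event has probability at most $\eps h^{-*}$.

List the indicators of all trials in order as $a_1,a_2,\dots$. Then $(a_l-\sum_{l'<l}a_{l'})_+$ marks the first accepted candidate. The circuit multiplies the coordinates $j\in\cJ$ of each candidate by this number and sums over the candidates. The complete circuit is tame and has size at most $\eps^{-1/s}h^{-*}$. We emulate it using Lemma \ref{lem:relu}, and clip all inputs and outputs to $[-\lambda,\lambda]$. This gives a ReLU network $\Psi$, and hence a generator $\tilde T_\eps$ of size $\eps^{-1/s}h^{-*}$.

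{\bf Step 4.} We construct a coupling. Let $i^*$ be the first trial in which one of the circuit's indicators is nonzero, and $i^*:=1$ if there is none. Let $\tilde y$ have the outputs of $\Psi$ as its coordinates in $\cJ$, and take its other coordinates from the prior sample of trial $i^*$. The index $i^*$ is a function of the inputs of $\Psi$, and the coordinates outside $\cJ$ are independent of these inputs. Therefore $\tilde y\sim\tilde T_\eps(\cdot;\vs,\sigma)_\sharp\mu$.

By Step 1, on an enlarged probability space there is $y^*\sim\pi_\sigma^\vs$ with $\PP(y^*\ne\hat y)\le C\eps$. By Steps 2 and 3, $\|\tilde y-y^*\|_b\le\eps h^{-*}$ outside an event $\mathcal B$ of probability at most $\eps h^{-*}$. Clipping and Lemma \ref{lem:typical} (i) imply $\E\exp(\|\tilde y\|_b+\|y^*\|_b)\le e^{C\lambda}$. Hence
\[\E\big[\|\tilde y-y^*\|_b1_{\mathcal B}\big]\le C\lambda\,\PP(\mathcal B)+\eps .\]
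In total $W_1(\tilde T_\eps(\cdot;\vs,\sigma)_\sharp\mu,\pi_\sigma^\vs)\le\eps h^{-*}$, which is the claimed bound.

If $\eps$ is not small in terms of $\vs_0$ and $B$, the bound holds after enlarging $C$, since the first moments of both measures are bounded. Finally, let $\sigma\to0$ with $\vs=\vs_0$. The network is continuous, $\pi_\sigma^{\vs_0}\to\pi_0^{\vs_0}$ weakly, and $W_1$ is weakly lower semicontinuous. This gives the case $\sigma=0$.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:main}]
Choose $s<s'<\frac1p-\frac12$, and then $\delta$ so small that $1-C_1\delta\ge s\,(1/s'+C_1\delta)$. Apply Thm.~\ref{thm:conv} with $s'$ and with $\eps$ defined by $\eps^{-1/s'-C_1\delta}=N$. For the finitely many $N$ not covered in this way, take $\cJ=\emptyset$.
\end{proof}

\subsection{Cor.~\ref{cor:Y} and Prop.~\ref{prop:sharp}}
\begin{proof}[Proof of Cor.~\ref{cor:Y}]
The map $\Phi:E\to Y$ is $1$-Lipschitz, which gives the first claim. The omitted terms have indices $j>N$ and independent standard Gaussian coefficients. The expected norm of their sum is at most $\|b_{>N}\|_{\ell^1}$, and at most $\|b_{>N}\|_{\ell^2}$ if $Y$ is a Hilbert space. Now use \eqref{eq:tail}.
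\end{proof}

\begin{proof}[Proof of Prop.~\ref{prop:sharp}]
Choose $\mathcal I\subseteq[2N]\setminus\cJ$ with $|\mathcal I|=N$. Under the generated measure, the coordinates in $\mathcal I$ are independent standard Gaussians, independent of all other coordinates.

(i) The function $|G-\vs|$ is $1$-Lipschitz, and for almost every $\vs$ it vanishes $\pi_0^\vs$-almost surely. By independence and symmetry, its mean under the generated measure is at least $\E|\sum_{j\in\mathcal I}b_jy_j|\ge c\sqrt N\,b_{2N}$.

(ii) The function $\sum_{j\in\mathcal I}b_j\min\{1,|y_j|\}$ is $1$-Lipschitz, and its mean under the generated measure is at least $cNb_{2N}$. Since $\mu(G<r)>0$ for all $r>0$, we have $G\to0$ in probability under $\pi_\sigma^0$ as $\sigma\to0$. So the mean of this function under $\pi_\sigma^0$ tends to zero.
\end{proof}

\end{document}
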